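# A Short Proof of Asymptotic Optimality for Quantum Universal Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Grootveld, Yang, Sriranga, Chen, Gandikota and Pollack showed that a block measurement followed by a windowed CUSUM test detects a change to an unknown quantum state with asymptotically optimal delay. This paper gives a short, self-contained proof of their theorem, for the same algorithm and with a smaller error term. One dimension count controls the measurement. The test is analyzed with first moments only, because its increments are bounded above in terms of the known state. The resulting delay bound is explicit at finite block length, window size and threshold.

## 1 Introduction

In quickest change detection (QCD), an observer watches a stream of samples and must raise an alarm soon after their distribution changes, while keeping false alarms rare. When both distributions are known, Page's cumulative sum (CUSUM) test [1] attains the best asymptotic tradeoff under Lorden's criterion [2]. An unknown post-change distribution can be replaced by an estimate from a sliding window at no first-order cost. This was shown for parametric families in [3], and for the non-parametric window-limited adaptive (NWLA) CUSUM test in [4].

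For a stream of quantum systems, the optimal tradeoff is governed by the quantum relative entropy and is attained by the quantum CUSUM (QUSUM) test [5]. Grootveld et al. [6] showed that it remains attainable when the post-change state is completely unknown. Their algorithm, NWLA-QUSUM, feeds the outcomes of Hayashi's measurement [7] to the test of [4]. Their proof has three parts:

- Hayashi's theorem, which uses Weyl's dimension formula.
- The delay theorem of [4], which uses a second-moment bound on the overshoot of a dependent random walk.
- Two Taylor expansions, which check the moment conditions of [4] after the block length has been tuned to the spectrum of the known state.

This paper proves the theorem of [6] without invoking any of these. The main simplification is that no second moment is needed. The statistic rises by a bounded amount per step, so we can let it run for one extra window after the alarm. The expected sum of its increments can then be computed exactly. On the quantum side, counting permutation-invariant operators bounds both the number of outcomes and the information lost in the measurement.

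The individual tools have earlier sources. Bounding the measurement loss by the dimension of an irreducible subspace is Hayashi's idea [7]. The elementary bound on that dimension comes from universal compression [8], and the eigenvalue bound derived from it is standard (see, e.g., [9]). The risk bound for the add-one estimator is known [10, 11], as is the binomial computation used here to prove it [12]. Running for one extra window is the device behind Wald's identity for $m$-dependent sequences [13], and an identity of this kind also underlies [3, 4]. The false alarm bound is a form of the Shiryaev–Roberts martingale argument (compare [4, Lemma IV.1]). The contribution here is the short route through these tools, each of which is proved below in the form needed.

## 2 Background

Logarithms are natural, and $[u]_+=\max\{u,0\}$. The classical and quantum relative entropies are
$$D(Q\|P)=\sum_x q_x\log\frac{q_x}{p_x},\qquad S(\sigma\|\rho)=\operatorname{Tr}[\sigma(\log\sigma-\log\rho)].$$
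In sums weighted by $q_x$, terms with $q_x=0$ are omitted.

### 2.1 Classical Change Point Detection

Let $X_1,X_2,\dots$ take values in an alphabet of size $d$, with a known pre-change distribution $P$ of full support. Fix an integer window size $w\ge1$ and a threshold $h>0$. For $t>w$, put
$$\hat q_t(x)=\frac{1+\#\{i:\ t-w\le i<t,\ X_i=x\}}{w+d},\qquad Z_t=\log\frac{\hat q_t(X_t)}{p_{X_t}}. \tag{1}$$
The NWLA-CUSUM statistic and its stopping time are
$$C_0=\dots=C_w=0,\qquad C_t=[C_{t-1}+Z_t]_+\quad(t>w),\qquad \tau=\inf\{t:C_t>h\}. \tag{2}$$
For the analysis, the samples and the recursion continue after time $\tau$.

### 2.2 Quantum Change Point Detection

A source emits independent systems with a $b$-dimensional Hilbert space $\mathcal H$. The first $\nu$ systems are in a known state $\rho$, and the rest are in an unknown state $\sigma$, with $0<S(\sigma\|\rho)<\infty$. Restricting to the support of $\rho$, we may assume that its least eigenvalue $\gamma$ is positive.

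Write $\mathbb E_\nu$ for expectation with change point $\nu$, where $\nu=\infty$ means no change. For an alarm time $T$, counted in systems, the mean time to false alarm and the worst-case average detection delay are
$$\bar T_{FA}=\mathbb E_\infty[T],\qquad \operatorname{WADD}(T)=\sup_{\nu\ge0}\ \operatorname*{ess\,sup}\ \mathbb E_\nu[\,T-\nu\mid T>\nu,\ \text{outcomes up to time }\nu\,].$$
The converse in [5, Theorem 2] says that, for every $\epsilon>0$, every detection procedure satisfies
$$\operatorname{WADD}(T)\ge(1-\epsilon)(1+o(1))\frac{\log\bar T_{FA}}{S(\sigma\|\rho)}\qquad(\bar T_{FA}\to\infty). \tag{3}$$
This is the benchmark for optimality, and it is not used in our proofs.

We now define Hayashi's measurement on $\mathcal H^{\otimes\ell}$. A subspace is *invariant* if it is preserved by $A^{\otimes\ell}$ for every operator $A$ on $\mathcal H$. A minimal nonzero invariant subspace is *irreducible*. Two irreducible subspaces are *equivalent* if some linear bijection between them commutes with every $A^{\otimes\ell}$. For each equivalence class $\lambda$, let $W_\lambda$ be the sum of all its members.

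The family $\{A^{\otimes\ell}\}$ is closed under adjoints, so orthogonal complements of invariant subspaces are invariant. Hence $\mathcal H^{\otimes\ell}$ is an orthogonal sum of irreducible subspaces $V_j$. The orthogonal projection from any irreducible subspace to $V_j$ has invariant kernel and image, so it is either zero or an equivalence. This gives the orthogonal decompositions
$$\mathcal H^{\otimes\ell}=\bigoplus_\lambda W_\lambda,\qquad W_\lambda=\bigoplus_{j:\,V_j\in\lambda}V_j. \tag{4}$$

The measurement $\mathcal M_\ell$ has one outcome $x=(\lambda,a)$ for each class $\lambda$ and each eigenvalue $a$ of $\rho^{\otimes\ell}$ on $W_\lambda$. The operator $M_x$ projects onto the corresponding eigenspace in $W_\lambda$. This projection valued measure (PVM) does not depend on $\sigma$. It induces the distributions $P$ and $Q$ given by
$$p_x=\operatorname{Tr}[M_x\rho^{\otimes\ell}],\qquad q_x=\operatorname{Tr}[M_x\sigma^{\otimes\ell}].$$

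## 3 The NWLA-QUSUM Algorithm and Its Delay

The algorithm of [6] measures consecutive blocks of $\ell$ systems with $\mathcal M_\ell$. It runs (1)–(2) on the outcomes $X_1,X_2,\dots$ and raises the alarm at time $T_{NQ}=\ell\tau$. The relative entropy lost per system in the measurement is
$$\varepsilon_\ell=\Big[S(\sigma\|\rho)-\tfrac1\ell D(Q\|P)\Big]_+.$$
By data processing the positive part is redundant, so this is the same $\varepsilon_\ell$ as in [6].

Each stage needs one estimate. These are proved in Sections 4.2 and 4.3.

**Lemma 1 (Measurement).** *Let $N=(\ell+1)^{b^2}$. Then $\mathcal M_\ell$ has $d\le N$ outcomes, and $\varepsilon_\ell\le(\log N)/\ell$.*

**Lemma 2 (Test).** *For any PVM on $\mathcal H^{\otimes\ell}$ consisting of $d$ nonzero projections, the test (1)–(2) satisfies $\bar T_{FA}\ge e^h$. If $D(Q\|P)>d/w$, then also*
$$\operatorname{WADD}(T_{NQ})\le \ell+\ell\,\frac{h+(w+1)\,\ell\log(1/\gamma)}{D(Q\|P)-d/w}. \tag{5}$$

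The main result is Theorem 4 of [6], with the threshold made explicit. Here $e^L$ is the prescribed mean time to false alarm.

**Theorem 1.** *We have $\varepsilon_\ell\le b^2\log(\ell+1)/\ell$, so $\varepsilon_\ell\to0$ as $\ell\to\infty$. Take $h=L$, $w=\lceil L^{1/2}\rceil$, and any block length $\ell=O(\log L)$ with $\varepsilon_\ell<S(\sigma\|\rho)$. Then $\bar T_{FA}\ge e^L$ and, as $L\to\infty$,*
$$\operatorname{WADD}(T_{NQ})\le\frac{L}{S(\sigma\|\rho)-\varepsilon_\ell}\Big(1+O\big(L^{-1/2}(\log L)^{b^2}\big)\Big). \tag{6}$$
*In particular,*
$$\operatorname{WADD}(T_{NQ})\le\frac{\log\bar T_{FA}}{S(\sigma\|\rho)-\varepsilon_\ell}\Big(1+O\big((\log\bar T_{FA})^{-1/4}\big)\Big). \tag{7}$$

The implied constants depend on $\rho$, $\sigma$ and the constant in $\ell=O(\log L)$. If $\ell\to\infty$, for example with $\ell=\lceil\log L\rceil$, the condition $\varepsilon_\ell<S(\sigma\|\rho)$ eventually holds for each $\sigma$. Then (7) matches (3), so the algorithm is asymptotically optimal for every post-change state.

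## 4 Proofs

### 4.1 Proof of Theorem 1

The bounds on $\varepsilon_\ell$ and $\bar T_{FA}$ are contained in Lemmas 1 and 2. Put $I_\ell=S(\sigma\|\rho)-\varepsilon_\ell$. This sequence has a positive limit, so its positive terms are bounded above and bounded away from zero.

Since $N=O((\log L)^{b^2})$, we have $N/w\to0$. Substituting $D(Q\|P)\ge\ell I_\ell$ and $d\le N$ into (5) gives, for large $L$,
$$\frac{I_\ell}{L}\operatorname{WADD}(T_{NQ})\le\frac{\ell I_\ell}{L}+\frac{1+(w+1)\,\ell\log(1/\gamma)/L}{1-N/(w\ell I_\ell)}=1+O\big(L^{-1/2}(\log L)^{b^2}\big).$$
This is (6). It implies $I_\ell\operatorname{WADD}(T_{NQ})\le L+cL^{3/4}$ for some constant $c>0$. The right side increases with $L$, and $L\le\log\bar T_{FA}$, so (7) follows. ∎

### 4.2 The Measurement: Proof of Lemma 1

*Counting.* Let $\mathcal B$ be the space of operators on $\mathcal H^{\otimes\ell}$ that commute with all permutations of the tensor factors. In a product basis, an entry $\langle i_1\dots i_\ell|B|j_1\dots j_\ell\rangle$ of $B\in\mathcal B$ depends only on how often each of the $b^2$ possible pairs occurs among the $(i_k,j_k)$. Hence $\dim\mathcal B\le N$. We use this twice.

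First, a permutation commutes with every $A^{\otimes\ell}$. It therefore maps each irreducible subspace to an equivalent one, and it preserves the eigenspaces of $\rho^{\otimes\ell}$. So each $M_x$ lies in $\mathcal B$. Nonzero mutually orthogonal projections are linearly independent, which gives $d\le N$.

Second, take a nonzero $v\in V_j$. The vectors $A^{\otimes\ell}v$ span a nonzero invariant subspace of $V_j$, so they span $V_j$. They all lie in $\mathcal Bv$, which gives $\dim V_j\le N$.

*Relative entropy.* Let $s_\lambda$ be the largest eigenvalue of $\sigma^{\otimes\ell}$ on $W_\lambda$. Its restrictions to equivalent subspaces have the same spectrum, so $s_\lambda$ is an eigenvalue on every $V_j\subseteq W_\lambda$. By (4),
$$\sum_\lambda s_\lambda\dim W_\lambda\le\sum_j\operatorname{Tr}\big[\sigma^{\otimes\ell}|_{V_j}\big]\dim V_j\le N. \tag{8}$$
Writing $x=(\lambda,a)$, the definitions of $s_\lambda$ and $M_x$ give
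$$\operatorname{Tr}[\sigma^{\otimes\ell}\log\sigma^{\otimes\ell}]\le\sum_xq_x\log s_\lambda,\qquad \operatorname{Tr}[\sigma^{\otimes\ell}\log\rho^{\otimes\ell}]=\sum_xq_x\log a,\qquad p_x=a\operatorname{Tr}M_x.$$
The first trace minus the second equals $\ell S(\sigma\|\rho)$. By Jensen's inequality and (8),
$$\ell S(\sigma\|\rho)-D(Q\|P)\le\sum_xq_x\log\frac{s_\lambda\operatorname{Tr}M_x}{q_x}\le\log\sum_xs_\lambda\operatorname{Tr}M_x\le\log N.\qquad ∎$$

### 4.3 The Test: Proof of Lemma 2

The outcomes $X_t$ are independent, since they come from disjoint blocks of a product state. Also $p_x\ge\gamma^\ell\operatorname{Tr}M_x\ge\gamma^\ell$. Thus $Z_t\le K:=\ell\log(1/\gamma)$, and (2) gives
$$Z_t\le C_t-C_{t-1}\le K\qquad(t>w). \tag{9}$$

*False alarms.* With no change, $\mathbb E_\infty[e^{Z_t}\mid X_1,\dots,X_{t-1}]=\sum_x\hat q_t(x)=1$ for $t>w$. Since $e^{C_t}\le1+e^{C_{t-1}}e^{Z_t}$, the process $(e^{C_t}-t)_{t\ge w}$ is a supermartingale. It starts at $1-w\le0$. Stopping it at $\min\{\tau,n\}$, for $n\ge w$, gives
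$$e^h\,\mathbb P_\infty(\tau\le n)\le\mathbb E_\infty\big[e^{C_{\min\{\tau,n\}}}\big]\le\mathbb E_\infty[\tau].$$
Either $\mathbb E_\infty[\tau]=\infty$ or the left side tends to $e^h$ as $n\to\infty$. In both cases $\bar T_{FA}=\ell\,\mathbb E_\infty[\tau]\ge e^h$.

*Drift.* Let $\mu$ be the mean of $Z_t$ when $X_{t-w},\dots,X_t$ are i.i.d. with law $Q$. The number $B_x$ of occurrences of $x$ in the window is binomial and independent of $X_t$, and
$$q_x\,\mathbb E\frac1{1+B_x}=\frac1{w+1}\sum_{k=0}^w\binom{w+1}{k+1}q_x^{k+1}(1-q_x)^{w-k}\le\frac1{w+1}.$$
By Jensen's inequality,
$$D(Q\|P)-\mu=\mathbb E\log\frac{q_{X_t}}{\hat q_t(X_t)}\le\log\sum_xq_x^2\,\mathbb E\frac{w+d}{1+B_x}\le\log\frac{w+d}{w+1}\le\frac dw. \tag{10}$$
In particular, $\mu>0$ when $D(Q\|P)>d/w$.

*Delay.* Fix $\nu$ and put $m=\lceil\nu/\ell\rceil$. Condition on any possible values of $X_1,\dots,X_m$, and write $\mathbb E$ for the conditional expectation. The later outcomes are i.i.d. with law $Q$, even if the change falls inside a block. For an integer $n\ge1$, let $\theta=\min\{[\tau-m]_+,\,n\}$.

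For $1\le k\le n$, the event $\{\theta\ge k\}$ is determined by $X_1,\dots,X_{m+k-1}$. The increment $Z_{m+w+k}$ is determined by $X_{m+k},\dots,X_{m+w+k}$. The two are therefore independent, and
$$\mathbb E\sum_{k=1}^{\theta}Z_{m+w+k}=\sum_{k=1}^n\mu\,\mathbb P(\theta\ge k)=\mu\,\mathbb E\theta. \tag{11}$$
If $\theta\ge1$, then $m+\theta-1<\tau$, so $C_{m+\theta-1}\le h$. The two inequalities in (9) now give
$$\sum_{k=1}^{\theta}Z_{m+w+k}\le C_{m+w+\theta}-C_{m+w}\le C_{m+\theta-1}+(w+1)K\le h+(w+1)K.$$
The final bound also holds when $\theta=0$, since the sum is then empty. Combining it with (11) and letting $n\to\infty$, monotone convergence yields
$$\mathbb E\,[\tau-m]_+\le\frac{h+(w+1)K}{\mu}. \tag{12}$$

Finally, $T_{NQ}-\nu\le\ell+\ell[\tau-m]_+$. The event $\{T_{NQ}>\nu\}$ and the outcomes up to time $\nu$ are determined by $X_1,\dots,X_m$, so (12) also holds under the conditioning that defines WADD. Together with (10), this proves (5). ∎

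### 4.4 Variants

**The false alarm parameter.** The proof of (6) uses only $h\le L$, and Lemma 2 gives $h\le\log\bar T_{FA}$ for any threshold. So (6) and (7) also hold if $w$ and $\ell$ are tied to the achieved value $L=\log\bar T_{FA}$ instead of the prescribed one.

**The finer measurement.** Hayashi [7] also considers the PVM obtained by using the individual $V_j$ in place of the $W_\lambda$. The bound on $\varepsilon_\ell$ holds for it with the same proof. At the block length $\ell=\lfloor\log w/(2\log(1/\gamma))\rfloor$ used in [6], it has $d\le b^\ell\le\gamma^{-\ell}\le w^{1/2}$ outcomes. Then $d/w\le L^{-1/4}$, and (5) gives (7) for this version too.

## 5 Conclusions

The optimality of NWLA-QUSUM follows from a dimension count, two applications of Jensen's inequality and two short stopping arguments. The post-change outcome probabilities need no lower bound. Since (5) is non-asymptotic, it applies directly to distributions that vary with the block length.

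The same bound allows longer blocks. With $h=L$, $w=\lceil L^{1/2}\rceil$ and $\ell=\lfloor L^{1/(2b^2)}\rfloor$, both $N/(w\ell)$ and $w\ell/L$ are $O(1/\ell)$. Lemmas 1 and 2 then give
$$\operatorname{WADD}(T_{NQ})\le\frac{L}{S(\sigma\|\rho)}\Big(1+O\big(L^{-1/(2b^2)}\log L\big)\Big),$$
with the measurement loss included in the error term. We have not tried to optimize this exponent.

## References

[1] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, pp. 1897–1908, 1971.

[3] L. Xie, G. V. Moustakides, and Y. Xie, "Window-limited CUSUM for sequential change detection," *IEEE Trans. Inf. Theory*, vol. 69, no. 9, pp. 5990–6005, 2023.

[4] Y. Liang and V. V. Veeravalli, "Quickest change detection with post-change density estimation," *IEEE Trans. Inf. Theory*, vol. 70, no. 11, pp. 8072–8086, 2024. Numbering follows arXiv:2311.15128.

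[5] M. Fanizza, C. Hirche, and J. Calsamiglia, "Ultimate limits for quickest quantum change-point detection," *Phys. Rev. Lett.*, vol. 131, 020602, 2023.

[6] A. Grootveld, H. Yang, N. Sriranga, B. Chen, V. Gandikota, and J. Pollack, "Asymptotically optimal quantum universal quickest change detection," arXiv:2602.02950, 2026.

[7] M. Hayashi, "Asymptotics of quantum relative entropy from a representation theoretical viewpoint," *J. Phys. A*, vol. 34, no. 16, p. 3413, 2001.

[8] R. Jozsa, M. Horodecki, P. Horodecki, and R. Horodecki, "Universal quantum information compression," *Phys. Rev. Lett.*, vol. 81, pp. 1714–1717, 1998.

[9] B. Bergh and N. LaRacuente, "Maximally universal quantum protocols," arXiv:2612.39635, 2026.

[10] O. Catoni, "The mixture approach to universal model selection," technical report, École Normale Supérieure, 1997.

[11] J. Mourtada and S. Gaïffas, "An improper estimator with optimal excess risk in misspecified density estimation and logistic regression," *J. Mach. Learn. Res.*, vol. 23, 2022.

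[12] S. Kamath, A. Orlitsky, D. Pichapati, and A. T. Suresh, "On learning distributions from their samples," in *Proc. Conference on Learning Theory*, 2015.

[13] S. Janson, "Renewal theory for $m$-dependent variables," *Ann. Probab.*, vol. 11, no. 3, pp. 558–568, 1983.
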